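\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{Supp}}
\newcommand{\law}{\operatorname{law}}

\title{Monge-Kantorovich Transport Through Vanishing Apertures:\\
Which Plan Does a Point Toll Select?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport through point tolls with bounded flow-rate determines when each mass element crosses. In dimension $n\ge2$ it does not determine the direction in which the element leaves. We view each toll as a flat aperture of size $\eps$ and ask which plan is selected as $\eps\to0$. We consider compactly supported source and target densities, and any finite succession of apertures that are crossed transversally and over which the capacity is spread with a density. We prove that the optimal plans converge to a single Monge solution of the point-toll problem. For the mass that crosses at a given instant, this solution is a composition of Brenier maps, which pair successive apertures through their shadows along the direction of travel. At the first and last tolls, and wherever the route bends, the flow avoids a convex region, possibly empty, and saturates the rest of the aperture. In the plane the selected map does not depend on the apertures. In three dimensions it can depend on their shapes, even on that of a toll which lies on a straight stretch and never reaches its total capacity.
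\end{abstract}

\noindent\emph{Key words:} Optimal mass transport, Flow-rate constraints, Singular limits, Selection principles, Brenier maps.

\section{Introduction}\label{sec:intro}

In Optimal Mass Transport (OMT) with quadratic cost, a source density and a target determine the optimal plan, and Brenier's theorem identifies it as the gradient of a convex function \cite{brenier}. When an idealization destroys this uniqueness, it is natural to restore the small scale that was neglected and to ask which optimal plan survives. The present paper does so for transport through constrictions.

Bounds on the flow-rate at a toll were introduced by Stephanovitch, Dong and Georgiou \cite{toll}. In \cite{source} the same authors made the crossing time a marginal of a Kantorovich problem and proved uniqueness for one toll on the line. Dong, Johansson and Karlsson \cite{network} have since treated networks with prescribed departure and arrival rates. In $\R^n$, as observed in \cite[Section 2]{source}, the cost involves only distances from the toll. Each sphere of sources is matched with a sphere of destinations, and every coupling of the two is optimal. Remark 1 of \cite{source} proposes a second model, in which the toll is a surface with capacity spread over it. We ask how the two models are related. \emph{If the surface shrinks to a point, do the optimal plans converge? If so, to which solution of the point-toll problem, and does it depend on the shape of the surface?}

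Theorem \ref{thm:main} gives the answer for any number of flat, transversally crossed apertures. The source, the target and the capacity profiles are assumed compactly supported and absolutely continuous, with no further regularity. The plans converge, and the limit is obtained in three stages. The point-toll problem fixes the crossing times. A correlation problem then fixes where the flow crosses the first aperture, the last one, and those where the route bends or the capacity is exhausted. Finally, a quadratic problem for the shadows of the apertures links these crossings.

To our knowledge this limit has not been studied. Gladbach and Kopfer \cite{gk} derive a permeable membrane as a limit of density constraints, which concerns the thickness of a constriction and not its width. The closest selection result is that of Carlier, Galichon and Santambrogio \cite{cgs}, who obtain the Knothe-Rosenblatt map from increasingly anisotropic quadratic costs; see \cite{soft} for relaxed marginal constraints. The limit in \cite{cgs} is found by minimizing the terms of the cost one after another, as in a development by $\Gamma$-convergence \cite{ab}. For tolls this recipe is correct at orders $1$ and $\eps$, but at order $\eps^2$ it can give the opposite of the true pairing (Section \ref{sec:cases}).

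The key idea for the order $\eps^2$ is to follow the mass that crosses during a time of order $\eps$, in a frame that moves with it. In this frame an aperture sweeps out a cylinder over its shadow, and its inclination disappears. The difficulty is that the marginals on the apertures are unknown and might oscillate on this scale. We control them by an extremality argument where the order $\eps$ determines their limit, and by a maximum principle for the crossing times where it does not.

Some ingredients are familiar. Uniqueness through saturation of a capacity constraint goes back to Korman and McCann \cite{km}, and density-constrained intermediate marginals are studied by Buttazzo, Carlier and Eichinger \cite{bce}. Coupling two measures through Brenier maps from a third is the comonotonicity of Ekeland, Galichon and Henry \cite{egh}. That weak convergence to an extreme point is strong is a principle of Visintin \cite{visintin}. The rotations produced by composing Brenier maps are the subject of Abdelgalil and Georgiou \cite{ag}.

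In Section \ref{sec:form} we formulate the problem and construct the limit. Section \ref{sec:proof} proves convergence. Section \ref{sec:cases} works out examples in two and three dimensions, and Section \ref{sec:end} discusses the scope of the result.

\section{Monge-Kantorovich transport through narrow tolls}\label{sec:form}

We first recall Brenier's theorem \cite{brenier}, \cite[Theorem 2.12]{villani}. Let $\rho,\alpha$ be compactly supported probability measures on a Euclidean space, with $\rho$ absolutely continuous. Exactly one coupling of the two minimizes $\E|z-w|^2$ or, equivalently, maximizes $\E[z\cdot w]$. It is the only coupling of the form $w=\nabla\phi(z)$ with $\phi$ convex. If $\alpha$ is also absolutely continuous, this \emph{Brenier map} is invertible almost everywhere.

Transport takes place in $\R^n$, $n\ge2$, over the time interval $[0,1]$, through $m\ge1$ tolls in succession. The following assumptions hold throughout.
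\begin{enumerate}[label=(A\arabic*)]
\item The source $\mu$ and the target $\nu$ are absolutely continuous probability measures with compact support.
\item Toll $i$ has a location $\xi_i$, a flow-rate bound $r_i>1$, a unit normal $N_i$ and a \emph{profile} $\kappa_i$. The profile is a compactly supported probability measure on the hyperplane $H_i=N_i^\perp$, absolutely continuous with respect to Lebesgue measure on $H_i$.
\item With the convention $\xi_0=x$ and $\xi_{m+1}=y$, for all $x\in\supp\mu$, $y\in\supp\nu$ and $1\le i\le m$,
\[
(\xi_i-\xi_{i-1})\cdot N_i>0,\qquad (\xi_{i+1}-\xi_i)\cdot N_i>0 .
\]
\end{enumerate}

A \emph{route} is a point $(x,z_1,t_1,\dots,z_m,t_m,y)$ with $x\in\supp\mu$, $z_i\in\supp\kappa_i$, $t_i\in[0,1]$ and $y\in\supp\nu$. It visits $p_i=\xi_i+\eps z_i$ at time $t_i$, where $z_0=z_{m+1}=0$, $t_0=0$ and $t_{m+1}=1$. Its action is
\[
c_\eps=\sum_{i=0}^m\frac{|p_{i+1}-p_i|^2}{t_{i+1}-t_i}
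\]
if $t_0<\dots<t_{m+1}$, and $+\infty$ otherwise. We take $\eps\ge0$ small enough that the lengths $|p_{i+1}-p_i|$ are bounded away from zero. Then $c_\eps$ is continuous with values in $(0,\infty]$.

\begin{problem}\label{prob:main}
Minimize $\int c_\eps\,d\pi$ over probability measures $\pi$ on routes, subject to
\[
\law(x)=\mu,\qquad \law(y)=\nu,\qquad \law(z_i,t_i)\le r_i\,\kappa_i\otimes dt\quad(1\le i\le m).
\]
\end{problem}

For one toll with a uniform profile this is the model of \cite[Remark 1]{source}. For $\eps=0$ the cost does not involve the $z_i$, and we recover the problem with point tolls.

\begin{proposition}[Existence]\label{prop:exist}
Problem \ref{prob:main} has a minimizer, of finite cost. For any minimizer, the routes of finite action in its support have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Exchanging the portions of two routes from station $i+1$ onward, $0\le i\le m$, does not lower their total action.
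\item Replacing $(z_i,t_i)$ by a point in the support of the unused capacity $r_i\kappa_i\otimes dt-\law(z_i,t_i)$ does not lower the action of a route.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $q$ uniform on $(0,1)$, $t_i=i\delta+q/\min_l r_l$ with $\delta>0$ small, and independent $x\sim\mu$, $y\sim\nu$, $z_i\sim\kappa_i$. This plan is admissible and has finite cost. The admissible set is weakly compact and the cost is lower semicontinuous, so a minimizer exists. If (i) or (ii) failed, it would fail on neighborhoods of the points involved. Performing the modification on a small amount of mass from these neighborhoods would give a cheaper admissible plan.
\end{proof}

Let $\pi_\eps$ be any minimizer. We write $F_i^\eps$ for the distribution function of $t_i$ and $T_i^\eps$ for its quantile function. Note that $F_i^\eps$ is $r_i$-Lipschitz. We call $F_i^\eps(t_i)$ the \emph{rank} of a route at toll $i$. It is uniformly distributed on $(0,1)$, and our first lemma shows that it changes little from toll to toll.

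\begin{lemma}[Overtaking]\label{lem:over}
There is a constant $C$, independent of $\eps\ge0$, such that $|F_i^\eps(t_i)-F_{l}^\eps(t_{l})|\le C\eps$ on $\supp\pi_\eps$ for all $1\le i,l\le m$.
\end{lemma}

\begin{proof}
It suffices to take $l=i+1$. Consider two routes of finite action in the support. Suppose that one of them covers this leg in time $\tau$, while the other starts $a>0$ earlier and finishes $b>0$ later. Let $D$ be the squared length of the first leg. Let $D+d_1$ and $D+d_2$ be those of the exchanged legs, of durations $\tau+a$ and $\tau+b$, and $D+d_1+d_2+d_3$ that of the slow leg. Then $d_1,d_2=O(\eps)$ and $d_3=O(\eps^2)$. By Proposition \ref{prop:exist}(i),
\[
\frac D\tau+\frac{D+d_1+d_2+d_3}{\tau+a+b}\le\frac{D+d_1}{\tau+a}+\frac{D+d_2}{\tau+b}.
\]
Multiplying by $(\tau+a)(\tau+b)(\tau+a+b)$ and rearranging, we get
\[
Dab\,\frac{2\tau+a+b}{\tau}\le d_1b(\tau+b)+d_2a(\tau+a)-d_3(\tau+a)(\tau+b).
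\]
Thus $2Dab\le |d_1|b+|d_2|a+|d_3|$, which forces $\min(a,b)\le C\eps$. Consequently, almost surely,
\[
F_i^\eps(t_i-C\eps)\le F^\eps_{i+1}(t_{i+1}+C\eps),\qquad F^\eps_{i+1}(t_{i+1}-C\eps)\le F_i^\eps(t_i+C\eps).
\]
The Lipschitz bounds give the claim almost surely, and by continuity on the whole support.
\end{proof}

We next describe the case $\eps=0$. For one toll the description is in \cite{source}, and a related uniqueness statement for line graphs is in \cite{network}. For $1\le i<m$ write $\xi_{i+1}-\xi_i=L_ie_i$ with $L_i>0$ and $|e_i|=1$. Let $L_0(q)$, $q\in(0,1)$, be the increasing rearrangement of $|x-\xi_1|$ under $\mu$, and $L_m(q)$ the decreasing rearrangement of $|y-\xi_m|$ under $\nu$. Both are strictly monotone by (A1). Let $\mu_q$ and $\nu_q$ be the conditional laws of $x$ and $y$ on the spheres of these radii.

A \emph{schedule} is a family of functions $T_1,\dots,T_m$ on $(0,1)$ such that each $T_i(q)-q/r_i$ is nondecreasing and the durations $\tau_i=T_{i+1}-T_i$, $0\le i\le m$, are positive a.e. Here $T_0=0$ and $T_{m+1}=1$. Its slopes, \emph{loads} and velocities are
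\[
\beta_i(q)=T_i'(q),\qquad \theta_i(q)=\frac1{r_i\beta_i(q)}\in(0,1],\qquad v_i=\frac{\xi_{i+1}-\xi_i}{\tau_i(q)} .
\]
Only $v_0$ depends on $x$, and only $v_m$ on $y$. Let $F_i$ be the distribution function of $T_i(q)$. Differentiating $F_i(T_i(q))=q$ gives $F_i'(T_i(q))=1/\beta_i(q)$ for a.e.\ $q$. The load is therefore the fraction of the capacity that is in use.

\begin{proposition}[Point tolls]\label{prop:point}
The functional $\mathcal E(T)=\int_0^1\sum_{i=0}^mL_i^2/\tau_i\,dq$ has a unique minimizing schedule $T$, up to null sets. The solutions of Problem \ref{prob:main} for $\eps=0$ are exactly the plans $\int_0^1\pi_q\otimes\delta_{T(q)}\,dq$ in which the law $\pi_q$ of $(x,z_1,\dots,z_m,y)$ satisfies, for a.e.\ $q$,
\begin{equation}\label{eq:fiber}
\law(x)=\mu_q,\qquad \law(y)=\nu_q,\qquad \law(z_i)\le\kappa_i/\theta_i(q).
\end{equation}
Moreover, for $1<i<m$ we have $|v_{i-1}|=|v_i|$ at a.e.\ $q$ with $\theta_i(q)<1$.
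\end{proposition}

\begin{proof}
Under a minimizer all ranks equal one uniform variable $q$, by Lemma \ref{lem:over}. Hence $t_i=T_i(q)$, where $T_i$ is the quantile function of $t_i$. The flow-rate bounds say that $T$ is a schedule. Proposition \ref{prop:exist}(i), applied to the first and last legs, shows that $|x-\xi_1|$ increases and $|y-\xi_m|$ decreases with $q$. So these distances are $L_0(q)$ and $L_m(q)$, and each determines $q$. Thus \eqref{eq:fiber} holds and the cost is $\mathcal E(T)$. Conversely, any schedule and any measurable family satisfying \eqref{eq:fiber} define an admissible plan of cost $\mathcal E(T)$. Uniqueness of $T$ follows from the strict convexity of $\mathcal E$.

For the last claim, take $q_0$ where $T$ is differentiable, all durations are positive, and $\beta_i(q_0)>1/r_i$. The derivative of the integrand with respect to $T_i$ is $|v_i|^2-|v_{i-1}|^2$. If it is positive at $q_0$, replace $T_i$ on a short interval to the right of $q_0$ by the smaller function $T_i(q_0)+(q-q_0)/r_i$. If it is negative, use the same formula on the left, where it is larger than $T_i$. In both cases we obtain a cheaper schedule, which is impossible.
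\end{proof}

From now on $T$ is the optimal schedule. We call toll $i$ \emph{passive} at rank $q$ if
\[
1<i<m,\qquad e_{i-1}=e_i,\qquad \theta_i(q)<1,
\]
and \emph{active} otherwise. For a.e.\ $q$ at which toll $i$ is passive we have $v_{i-1}=v_i$, and so, with $\lambda_i=L_i/(L_{i-1}+L_i)$,
\begin{equation}\label{eq:interp}
T_i=\lambda_iT_{i-1}+(1-\lambda_i)T_{i+1},\qquad \beta_i=\lambda_i\beta_{i-1}+(1-\lambda_i)\beta_{i+1}.
\end{equation}
The second identity follows from the first by differentiation at density points.

Two auxiliary problems single out one $\pi_q$ in \eqref{eq:fiber}. Statements about them are understood for a.e.\ $q$. Let $\Pi_i$ and $P_i$ be the orthogonal projections onto $H_i$ and $e_i^\perp$, respectively.

\begin{problem}[One aperture]\label{prob:one}
Let toll $i$ be active at rank $q$. Let $\alpha^-$ and $\alpha^+$ be the laws of $-\Pi_iv_{i-1}$ and $\Pi_iv_i$ when $x\sim\mu_q$ and $y\sim\nu_q$. Maximize $\E[z_i\cdot(w^-+w^+)]$ over joint laws of $(z_i,w^-,w^+)$ with $\law(w^\pm)=\alpha^\pm$ and $\law(z_i)\le\kappa_i/\theta_i(q)$.
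\end{problem}

\begin{lemma}[Convexity of the unused region]\label{lem:one}
Problem \ref{prob:one} has a unique solution. There is a convex set $U\subset H_i$, empty if $\theta_i(q)=1$, such that $z_i$ has the law
\[
\rho_{i,q}=\theta_i(q)^{-1}\,\kappa_i|_{H_i\setminus U},
\]
and $w^\pm$ are the images of $z_i$ under the Brenier maps from $\rho_{i,q}$ to $\alpha^\pm$.
\end{lemma}

\begin{proof}
A solution exists by compactness. Let $\rho$ be its $z_i$-marginal. The couplings of $z_i$ with $w^+$ and with $w^-$ can be optimized separately and then glued. Hence $w^\pm=\nabla\phi^\pm(z_i)$ with $\phi^\pm$ convex. If $\theta_i=1$, then $\rho=\kappa_i$ and we are done.

Suppose that $\theta_i<1$. We first note that there is no $w$ for which $\alpha^+(\{w\})$ and $\alpha^-(\{-w\})$ are both positive. For $i=1$, the measure $\mu_q$ is absolutely continuous on its sphere. By (A3) it is carried by an open hemisphere on which $\Pi_1$ is a diffeomorphism, so $\alpha^-$ is absolutely continuous. The same holds for $\alpha^+$ when $i=m$. For $1<i<m$, the vectors $v_{i-1}$ and $v_i$ are distinct, have equal length, and have positive components along $N_i$. Their projections onto $H_i$ therefore differ.

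Let $U$ be the convex hull of the support of $\kappa_i/\theta_i-\rho$. For $\rho$-a.e.\ $z$,
\[
\big(\nabla\phi^+(z)+\nabla\phi^-(z)\big)\cdot(\zeta-z)\le0\qquad\text{for all }\zeta\in U,
\]
since otherwise moving a little mass to unused capacity would increase the objective. So $\nabla\phi^+=-\nabla\phi^-$ at $\rho$-a.e.\ interior point of $U$. For two such points, monotonicity of both gradients gives $(\nabla\phi^+(z)-\nabla\phi^+(z'))\cdot(z-z')=0$. Then $\nabla\phi^+(z)$ is a subgradient at $z'$ as well, and hence equals $\nabla\phi^+(z')$. If $\rho(\operatorname{int}U)$ were positive, $\alpha^+$ and $\alpha^-$ would have opposite atoms, which we have excluded. The boundary of $U$ is a null set, so $\rho$ has the stated form.

The average of two solutions is a solution, so its density with respect to $\kappa_i$ also takes only the values $0$ and $1/\theta_i$. The two solutions therefore have the same $\rho$, and they coincide by Brenier's theorem.
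\end{proof}

If $j<k$ are consecutive active tolls at rank $q$, then $\xi_j,\dots,\xi_k$ lie on a line. We call this a \emph{run}.

\begin{problem}[One run]\label{prob:run}
Minimize $\E\sum_{i=j}^{k-1}|P_i(z_{i+1}-z_i)|^2/\tau_i(q)$ over joint laws of $(z_j,\dots,z_k)$ with $\law(z_j)=\rho_{j,q}$, $\law(z_k)=\rho_{k,q}$, and $\law(z_i)\le\kappa_i/\theta_i(q)$ for $j<i<k$.
\end{problem}

\begin{lemma}[Shadows]\label{lem:run}
Problem \ref{prob:run} has a unique solution. In it, $P_iz_{i+1}$ is the image of $P_iz_i$ under an a.e.\ invertible Brenier map, for $j\le i<k$.
\end{lemma}

\begin{proof}
A solution exists by compactness, and by gluing each of its consecutive pairs is optimally coupled. By (A3), $P_i$ maps both $H_i$ and $H_{i+1}$ isomorphically onto $e_i^\perp$. The projected laws are thus absolutely continuous, and Brenier's theorem applies. In particular every solution is concentrated on a graph over $z_j$. So is the average of two solutions, which proves uniqueness.
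\end{proof}

At the first toll $w^-$ determines $x$, and at the last toll $w^+$ determines $y$. The solutions of Problems \ref{prob:one} and \ref{prob:run} therefore link consecutive members of the sequence $x,z_1,\dots,z_m,y$ by a.e.\ invertible maps. Let $\pi_q^*$ be the resulting joint law, and $S_q:x\mapsto y$ the composition of these maps. Set $S(x)=S_q(x)$ when $|x-\xi_1|=L_0(q)$.

\begin{theorem}[Selection]\label{thm:main}
Assume (A1)--(A3), and let $\pi_\eps$ be any minimizers of Problem \ref{prob:main}. As $\eps\downarrow0$, they converge weakly to
\[
\pi^*=\int_0^1\pi_q^*\otimes\delta_{T(q)}\,dq,
\]
which is an optimal plan for the point tolls. In particular, $S_\sharp\mu=\nu$ and $\int|y-S(x)|^2\,d\pi_\eps\to0$.
\end{theorem}

\section{Convergence as the apertures close}\label{sec:proof}

By compactness it suffices to take a sequence $\eps\downarrow0$ along which $\pi_\eps$ converges weakly to some $\pi$, and to show that $\pi=\pi^*$. We are free to pass to subsequences. We begin with the first two orders of the cost.

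\begin{lemma}[First order]\label{lem:first}
The plan $\pi$ is optimal for $\eps=0$. For a.e.\ $q$, its conditional law $\pi_q$ induces the solution of Problem \ref{prob:one} at every active toll.
\end{lemma}

\begin{proof}
Write $c_\eps=c_0-2\eps c^{(1)}+\eps^2c^{(2)}$, where
\[
c^{(1)}=\sum_{i=1}^m z_i\cdot\Big(\frac{\xi_{i+1}-\xi_i}{t_{i+1}-t_i}-\frac{\xi_i-\xi_{i-1}}{t_i-t_{i-1}}\Big),\qquad
c^{(2)}=\sum_{i=0}^m\frac{|z_{i+1}-z_i|^2}{t_{i+1}-t_i}.
\]
We have $|c^{(1)}|+c^{(2)}\le Cc_0$. Let $\tilde\pi$ be optimal for $\eps=0$. The admissible set does not depend on $\eps$, so $\int c_\eps\,d\pi_\eps\le\int c_\eps\,d\tilde\pi$ and $\int c_0\,d\pi_\eps\ge\int c_0\,d\tilde\pi$. It follows that
\[
\int c_0\,d\pi_\eps\to\int c_0\,d\tilde\pi,\qquad \int c^{(1)}d\pi_\eps\ge\int c^{(1)}d\tilde\pi-O(\eps).
\]
By lower semicontinuity $\pi$ is optimal for $\eps=0$, and $\int c_0\,d\pi_\eps\to\int c_0\,d\pi$. The functions $2Cc_0\pm c^{(1)}$, extended by $+\infty$ where $c_0=\infty$, are nonnegative and lower semicontinuous. Hence $\int c^{(1)}d\pi_\eps\to\int c^{(1)}d\pi$.

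Thus $\pi$ maximizes $\int c^{(1)}$ among the plans of Proposition \ref{prop:point}. The constraints \eqref{eq:fiber} do not couple different ranks. By measurable selection, $\pi_q$ therefore maximizes $\sum_i\E[z_i\cdot(v_i-v_{i-1})]$ subject to \eqref{eq:fiber}, for a.e.\ $q$. The terms of this sum involve disjoint groups of variables, so each is maximized separately. The term of a passive toll is zero, and that of an active toll is the objective of Problem \ref{prob:one}.
\end{proof}

The functions $F_i^\eps$ now converge uniformly to $F_i$. We introduce the intermediate scale
\[
h=\big(\eps+\max_i\|F_i^\eps-F_i\|_\infty\big)^{1/2},
\]
so that $h\to0$, while $\eps$ and $\|F_i^\eps-F_i\|_\infty$ are $o(h)$.

Let $f_i^\eps$ and $f_i$ be the densities of $\law(z_i,t_i)$, under $\pi_\eps$ and $\pi$, with respect to $r_i\kappa_i\otimes dt$. They take values in $[0,1]$. We regard them as functions of $t\in\R$ with values in $L^1(\kappa_i)$, equal to zero outside $[0,1]$. At an active toll $f_i(T_i(q))\,\kappa_i=\theta_i(q)\rho_{i,q}$, so $f_i(T_i(q))$ is an indicator function. This improves weak convergence to convergence on all small time scales.

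\begin{lemma}[Active tolls]\label{lem:active}
Along a subsequence, for a.e.\ $q$ and every toll $i$ that is active at $q$,
\begin{equation}\label{eq:local}
\sup_{0<b\le\sqrt h}\ \frac1b\int_{|t-T_i^\eps(q)|\le b}\big\|f_i^\eps(t)-f_i(T_i(q))\big\|_{L^1(\kappa_i)}\,dt\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$. Let $J$ be the set of times at which $f(t)$ is an indicator function, and put $d_\eps(t)=\mathbf 1_J(t)\|f^\eps(t)-f(t)\|$. For $t\in J$ we have $|f^\eps-f|=(f^\eps-f)(1-2f)$. Since $f^\eps\to f$ weakly-$*$ in $L^\infty(\kappa\otimes dt)$, it follows that $d_\eps\to0$ in $L^1$. Its Hardy-Littlewood maximal function $\mathcal Md_\eps$ then tends to zero in measure.

Let $g=(f,\mathbf 1_J)$, with values in $L^1(\kappa)\times\R$ equipped with the sum norm. By Lebesgue's differentiation theorem,
\[
\eta_\eps(t)=\sup_{0<b\le\sqrt h}\frac1b\int_{|t'-t|\le b}\|g(t')-g(t)\|\,dt'\to0\qquad\text{for a.e. }t.
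\]
For a.e.\ $q$ at which the toll is active, $T(q)\in J$. Then $\|f^\eps(t)-f(T(q))\|\le d_\eps(t)+\|g(t)-g(T(q))\|$ for all $t$, because the left side never exceeds $1$. The supremum in \eqref{eq:local} is thus at most
\[
2\mathcal Md_\eps(T^\eps(q))+\eta_\eps(T^\eps(q))+2\|g(T^\eps(q))-g(T(q))\|.
\]
For uniform $q$, the variables $T^\eps(q)$ and $T(q)$ have densities bounded by $r$, and $T^\eps\to T$ a.e. Hence all three terms tend to zero in measure, the last one by Lusin's theorem. A subsequence converges a.e.
\end{proof}

For the next two lemmas we fix $q$ outside the null sets encountered so far, and a run $j<k$ at rank $q$. The quantities $T_i,\tau_i,\beta_i,\theta_i$ are evaluated at $q$. Constants may depend on $q$, but not on $\eps$ or on the parameters $\delta$ and $R$ below. Along the run, the direction $e=e_i$, the projection $P=P_i$ and the speed $v=L_i/\tau_i$ do not depend on $i$.

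We choose reference times as follows. For $i\in\{j,k\}$, let $t_i^*$ be the $q$-quantile of $t_i-\eps\,e\cdot z_i/v$ under $\pi_\eps$. This variable has no atoms, and $t_i^*=T_i^\eps(q)+O(\eps)$. For $j<i<k$, interpolate so that $v^*=L_i/(t^*_{i+1}-t^*_i)$ is the same on all legs of the run. Put
\[
q_i(t)=F_i^\eps(t)-q,\qquad W_i=\{t:|q_i(t)|\le h\}.
\]
Since $F_i$ has the positive derivative $1/\beta_i$ at $T_i$, and $\|F_i^\eps-F_i\|_\infty=o(h)$, we have
\begin{equation}\label{eq:coarse}
t=T_i+\beta_iq_i(t)+o(h)\quad\text{uniformly on }W_i,\qquad t_i^*=T_i+o(h)\qquad(j\le i\le k).
\end{equation}
The second relation follows from the first at the two ends, and from \eqref{eq:interp} in between. In particular $v^*\to v$. We now sharpen \eqref{eq:coarse} down to the scale $\eps$.

\begin{lemma}[Maximum principle]\label{lem:max}
There is a constant $C$ such that, for every $\delta>0$ and all sufficiently small $\eps$,
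\[
|t-t_i^*-\beta_iq_i(t)|\le\delta|q_i(t)|+C\eps\qquad(t\in W_i,\ j\le i\le k).
\]
\end{lemma}

\begin{proof}
We may assume $\delta\le\delta_0$, where $\delta_0>0$ is fixed so that $\beta_i-\delta_0>1/r_i$ for $j<i<k$. Define
\[
\Phi_i(t)=t-t_i^*-\beta_iq_i(t)-\delta|q_i(t)|,\qquad M_i=\max\big(0,\max_{W_i}\Phi_i\big).
\]
We show that $M_i\le C\eps$. The opposite bound follows in the same way, with earlier and later times interchanged.

For $i\in\{j,k\}$, \eqref{eq:local} gives $q_i(t)=(t-T_i^\eps(q))(1/\beta_i+o(1))$ uniformly on $W_i$. Hence $M_j,M_k\le C\eps$. It suffices to prove
\begin{equation}\label{eq:sub}
M_i\le\lambda_iM_{i-1}+(1-\lambda_i)M_{i+1}+C\eps\qquad(j<i<k).
\end{equation}
Indeed, for a suitable $C'$ the sequence $M_i+C'\eps|\xi_i-\xi_j|^2$ is then a convex function of position along the run, and takes its maximum at an end.

Fix $j<i<k$. We may suppose that $M_i=\Phi_i(\hat t)>0$ for some $\hat t\in W_i$. By \eqref{eq:coarse}, $\Phi_i<0$ where $h/2\le|q_i|\le h$. So $|q_i(\hat t)|<h/2$, and $\hat t\pm l\in W_i$ for $0<l\le h/(2r_i)$. For these $l$, maximality gives
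\begin{equation}\label{eq:onesided}
F_i^\eps(\hat t)-F_i^\eps(\hat t-l)\le\frac l{\beta_i-\delta_0},\qquad F_i^\eps(\hat t+l)>F_i^\eps(\hat t).
\end{equation}
By the second inequality, some route in $\supp\pi_\eps$ has $t_i=\hat t$. By Lemma \ref{lem:over} it has $t_{i\pm1}\in W_{i\pm1}$, so that $t_{i\pm1}=T_{i\pm1}+o(1)$.

Let $\ell(t)$ be the uniform motion from $p_{i-1}$ at time $t_{i-1}$ to $p_{i+1}$ at time $t_{i+1}$. If this route crossed toll $i$ at $(z,t)$, the action of the two adjacent legs would be that of $\ell$ plus
\[
|\xi_i+\eps z-\ell(t)|^2\,G(t),\qquad G(t)=\frac1{t-t_{i-1}}+\frac1{t_{i+1}-t}.
\]
Put $\bar t=\lambda_it_{i-1}+(1-\lambda_i)t_{i+1}$ and $\bar v=(L_{i-1}+L_i)/(t_{i+1}-t_{i-1})$. The three tolls are collinear, so for some constant $C_1>0$,
\begin{equation}\label{eq:dist}
\Big|\,\bar v^{-1}|\xi_i+\eps z-\ell(t)|-|t-\bar t|\,\Big|\le C_1\eps\qquad(z\in\supp\kappa_i,\ t_{i-1}<t<t_{i+1}).
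\end{equation}

Choose a constant $K$ with $r_i(K-3C_1)>K/(\beta_i-\delta_0)>0$. By the first inequality in \eqref{eq:onesided}, the toll is not fully used during $[\hat t-K\eps,\hat t-3C_1\eps]$. So the support of its unused capacity contains a point $(\zeta,t')$ with $t'$ in this interval. Moving the crossing to $(\zeta,t')$ cannot lower the action of the two legs. This is Proposition \ref{prop:exist}(ii), which extends to our route by continuity because routes of finite action are dense in the support. Since $G(t')/G(\hat t)=1+O(\eps)$ and $t'-\bar t=o(1)$, we obtain from \eqref{eq:dist}
\[
|\hat t-\bar t|\le|t'-\bar t|+2C_1\eps+o(\eps).
\]
As $\hat t-t'\ge3C_1\eps$, this excludes $t'\ge\bar t$. Therefore $\hat t\le\bar t+K\eps$.

Both $t_i^*$ and $\beta_i$ are averages of their neighbors with the weights $\lambda_i$ and $1-\lambda_i$, and the ranks of our route differ by $O(\eps)$. Hence
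\[
\Phi_i(\hat t)\le\lambda_i\Phi_{i-1}(t_{i-1})+(1-\lambda_i)\Phi_{i+1}(t_{i+1})+C\eps,
\]
which gives \eqref{eq:sub}.
\end{proof}

We can now pass to the moving frame. Let $\Lambda$ be the minimum value in Problem \ref{prob:run}, and let $s=(F_1^\eps(t_1)-q)/\eps$ be the magnified rank of a route.

\begin{lemma}[Moving frame]\label{lem:frame}
There is a constant $C$ such that, for every sufficiently large $R$,
\[
\limsup_{\eps\to0}\ \frac1{2R\eps}\int_{\{|s|\le R\}}\sum_{i=j}^{k-1}\frac{|P(z_{i+1}-z_i)|^2}{\tau_i}\,d\pi_\eps\le\Lambda+\frac CR .
\]
\end{lemma}

\begin{proof}
Throughout, $R$ is fixed and $\eps\to0$. For $j\le i\le k$, replace the variable $t_i$ by
\[
s_i=\frac{t_i-\eps\,e\cdot z_i/v-t_i^*}{\eps\beta_i},
\]
and measure mass by $\pi_\eps/\eps$. The constraint at toll $i$ then says that the $(z_i,s_i)$-marginal is at most $\theta_i^{-1}\kappa_i\otimes ds_i$. For $i\in\{j,k\}$, by \eqref{eq:local}, this marginal converges to $\rho_{i,q}\otimes ds_i$ in total variation on bounded sets.

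\emph{Isolating a block.} By Lemmas \ref{lem:over} and \ref{lem:max}, routes in the support satisfy $|s_i-s|\le o(1)|s|+C$ when $|s|\le h/(2\eps)$. When $|s|$ is larger, $s_i$ has the sign of $s$ and $|s_i|\to\infty$ uniformly, because $q_i$ is nondecreasing and $r_i$-Lipschitz and $q_i(t_i^*)=o(h)$. Thus there is a constant $C_0$, independent of $R$, such that for small $\eps$ and all $j\le i\le k$,
\begin{equation}\label{eq:block}
|s|\le R\ \Rightarrow\ |s_i|\le R+C_0,\qquad \pm s>R\ \Rightarrow\ \pm s_i>R-C_0 .
\end{equation}
Fix $B>C_0$ with $(B-C_0)/\theta_i\ge B+1$ for $j<i<k$, and let $R>B$.

Let $\Gamma$ be the marginal in $(z_i,s_i)_{j\le i\le k}$ of $\pi_\eps/\eps$ restricted to the block $\{|s|\le R\}$. It has mass $2R$. By \eqref{eq:block}, no route outside the block uses the capacity in $|s_i|\le R-C_0$. For $i\in\{j,k\}$, the set $\{s_i\le0\}$ has mass $q/\eps$ by the choice of $t_i^*$. Of this, exactly $q/\eps-R$ lies outside the block. Hence
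\begin{equation}\label{eq:balance}
\Gamma(s_j\le0)=\Gamma(s_k\le0)=R.
\end{equation}

\emph{The action.} With $Y_i=z_i-v^*(t_i-t_i^*)e/\eps$ we have $p_{i+1}-p_i=v^*(t_{i+1}-t_i)e+\eps(Y_{i+1}-Y_i)$. The action along the run is therefore
\[
(v^*)^2(t_k-t_j)+2\eps v^*e\cdot(Y_k-Y_j)+\eps^2\sum_{i=j}^{k-1}\frac{|Y_{i+1}-Y_i|^2}{t_{i+1}-t_i}.
\]
When all $|s_i|\le R+C_0$, we have uniformly $Y_i=Pz_i-v\beta_is_ie+o(1)$ and $t_{i+1}-t_i=\tau_i+o(1)$. Furthermore,
\[
(\beta_{i+1}s_{i+1}-\beta_is_i)^2=\beta_i\beta_{i+1}(s_{i+1}-s_i)^2+(\beta_{i+1}-\beta_i)(\beta_{i+1}s_{i+1}^2-\beta_is_i^2).
\]
By \eqref{eq:interp}, $(\beta_{i+1}-\beta_i)/\tau_i$ does not depend on $i$, so the last terms telescope after division by $\tau_i$. Up to a function of $(z_j,s_j)$ and a function of $(z_k,s_k)$, the action is thus $\eps^2(Q+o(1))$, where
\[
Q=\sum_{i=j}^{k-1}\frac{|P(z_{i+1}-z_i)|^2+v^2\beta_i\beta_{i+1}(s_{i+1}-s_i)^2}{\tau_i}.
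\]
Let $\hat\Gamma$ have the same marginals as $\Gamma$ at $j$ and $k$, and suppose that at each passive toll of the run it fits within the capacity in $|s_i|\le R-C_0$. We can substitute $\hat\Gamma$ for $\Gamma$ in $\pi_\eps$, gluing it to the portions of the block before toll $j$ and after toll $k$. The result is admissible, so
\begin{equation}\label{eq:compare}
\int Q\,d\Gamma\le\int Q\,d\hat\Gamma+o(1).
\end{equation}

\emph{A competitor.} Start with the product of the solution of Problem \ref{prob:run} and Lebesgue measure in the common value $s_j=\dots=s_k\in[-R+B,R-B]$. Call this measure the core. It respects the capacities, and the integral of $Q$ against it is $2(R-B)\Lambda$. On this interval its marginals at $j$ and $k$ are within $o(1)$ of those of $\Gamma$ in total variation. After we delete mass $o(1)$ from the core, they are dominated by those of $\Gamma$.

By \eqref{eq:block} and \eqref{eq:balance}, what remains of each end marginal of $\Gamma$ has mass $B+o(1)$ in $[-R-C_0,-R+B]$, mass $B+o(1)$ in the mirror interval, and mass $o(1)$ in between. Couple as much as possible of the two left parts with each other, and likewise the two right parts. Couple the remaining mass $o(1)$ arbitrarily.

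At each passive toll, spread the left part independently according to $\kappa_i$ times the uniform law on $[-R+C_0,-R+B]$. Spread the right part and the remainder in the same way over the mirror interval. The core does not use these intervals, and each has capacity at least $B+1$. Together with the core, this defines a measure $\hat\Gamma$ to which \eqref{eq:compare} applies.

On the left and right parts, $Q$ is bounded independently of $R$. The remainder contributes $o(1)$. Hence $\int Q\,d\hat\Gamma\le2R\Lambda+C+o(1)$. The lemma follows from \eqref{eq:compare} on dropping the nonnegative terms $(s_{i+1}-s_i)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For an integer $R\ge1$ and $1\le i<m$, put
\[
u_i^\eps(q)=\frac1{2R\eps}\int_{\{|F_1^\eps(t_1)-q|\le R\eps\}}|P_i(z_{i+1}-z_i)|^2\,d\pi_\eps,\qquad
u_i(q)=\int|P_i(z_{i+1}-z_i)|^2\,d\pi_q .
\]
Since $F_1^\eps(t_1)$ is uniform, the functions $u_i^\eps$ are uniformly bounded. Testing against continuous functions of $q$, and using the uniform convergence of $F_1^\eps$, shows that $u_i^\eps\to u_i$ weakly-$*$ in $L^\infty(0,1)$.

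By Fatou's lemma, the weak-$*$ limit of a bounded sequence is a.e.\ at most its pointwise upper limit. Apply this to $\sum_{i=j}^{k-1}u_i^\eps/\tau_i$ on the set of ranks where $j<k$ is a run and all $\tau_i$ exceed a given positive number. Countably many such sets cover all runs at a.e.\ rank. Using Lemma \ref{lem:frame} and letting $R\to\infty$, we get
\[
\sum_{i=j}^{k-1}u_i(q)/\tau_i(q)\le\Lambda
\]
for a.e.\ $q$ and every run at $q$.

By Lemma \ref{lem:first} and \eqref{eq:fiber}, the $(z_j,\dots,z_k)$-marginal of $\pi_q$ is admissible in Problem \ref{prob:run}. It is therefore the unique solution. Together with Lemma \ref{lem:first}, this gives $\pi_q=\pi_q^*$ for a.e.\ $q$. In particular $\pi_q^*$ depends measurably on $q$, the map $S$ is measurable, and $\pi=\pi^*$. The last assertion follows by approximating $S$ in $L^2(\mu)$ by continuous maps, since every $\pi_\eps$ has $x$-marginal $\mu$.
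\end{proof}

\section{Case studies: narrow tolls in 2D and 3D}\label{sec:cases}

In the plane, the point-toll problem turns out to have a canonical solution.

\begin{proposition}[The plane]\label{prop:plane}
Assume (A1)--(A3) with $n=2$. Then $S$ does not depend on the profiles $\kappa_i$ or on the normals $N_i$. It pairs the sources of each rank, taken clockwise about $\xi_1$, with the destinations of that rank, taken counterclockwise about $\xi_m$.
\end{proposition}

\begin{proof}
Let $\mathsf J$ be the counterclockwise quarter turn, and write $z_i=\zeta_i\mathsf JN_i$. For $l\in\{i,i+1\}$ we have $P_iz_l=\zeta_l(N_l\cdot e_i)\mathsf Je_i$, and $N_l\cdot e_i>0$. Brenier maps on a line are nondecreasing. So at each rank the variables $(x-\xi_1)\cdot \mathsf JN_1$, $\zeta_1,\dots,\zeta_m$, $(y-\xi_m)\cdot\mathsf JN_m$ increase together. On the half circles specified by (A3), the first increases clockwise and the last counterclockwise. The circular order of two points in an open half circle does not depend on which half circle is used.
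\end{proof}

We now discuss five examples. The first concerns spare capacity. Take one toll in $\R^3$, with a profile that is uniform on the unit disk, and let $\mu,\nu$ be invariant under rotations about its axis. By uniqueness in Lemma \ref{lem:one}, $U$ is a concentric disk. The mass of rank $q$ therefore uses exactly the annulus
\[
\sqrt{1-\theta_1(q)}\le|z_1|\le1.
\]
In the limit, a lightly loaded round toll works at full rate along its rim and is idle in the middle.

The other examples use data with an explicit schedule. Place the tolls in order on a line with direction $e$, with $r_1=r_m=r\le r_i$. Let $q$ be uniform on $(0,1)$. Let $\omega,\omega'$ be independent of $q$, with densities on the ball $D\subset e^\perp$ of radius $1/3$ about the origin. Take for $\mu$ and $\nu$ the laws of
\[
x=\xi_1+\exp(q/r)\big(\omega-\sqrt{1-|\omega|^2}\,e\big),\qquad
y=\xi_m+\exp(-q/r)\big(\omega'+\sqrt{1-|\omega'|^2}\,e\big).
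\]
Minimize $\mathcal E$ over schedules of the form $T_i=b_i+q/r$. The minimum is attained, since $\mathcal E$ diverges at the boundary of the region $0<b_1<\dots<b_m<1-1/r$. At the minimum each $g_i=|v_i|^2-|v_{i-1}|^2$ has mean zero. The speed $|v_0|$ decreases with $q$, the speed $|v_m|$ increases, and the others are constant. So $g_1$ and $g_m$ are increasing and the other $g_i$ vanish. For any schedule $\tilde T$, the differences $\tilde T_1-T_1$ and $\tilde T_m-T_m$ are nondecreasing. Chebyshev's inequality gives $\int g_i(\tilde T_i-T_i)\,dq\ge0$ for all $i$, and by convexity $T$ is optimal. The loads are $\theta_i=r/r_i$.

Our second example shows that $\pi^*$ cannot be found by minimizing $c_0$, $-c^{(1)}$ and $c^{(2)}$ in succession. Take $n=m=2$ and $e=(0,1)$, with inclined slits $z_1=\zeta_1(1,2)$ and $z_2=\zeta_2(1,-2)$. Assumption (A3) holds because $|\omega|,|\omega'|\le1/3$. The first two steps leave the coupling of $\zeta_1$ and $\zeta_2$ free. The third maximizes $\E[z_1\cdot z_2]=-3\E[\zeta_1\zeta_2]$, and so makes $\omega'$ a decreasing function of $\omega$. By Proposition \ref{prop:plane}, in the true limit $\omega'$ is an increasing function of $\omega$.

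In the remaining examples $n=3$ and all $N_i=e$. Then $\omega\mapsto\omega'$ is the composition of the Brenier maps along $\omega,z_1,\dots,z_m,\omega'$. Let $A$ be a positive definite contraction of $e^\perp$ that is not a multiple of the identity.

In the third example the shape of a single toll matters. Let $\omega$ be uniform on $D$, and $\omega'$ uniform on $AD$. Let the profile be uniform on the ellipse $ED$, with $E$ positive definite. Then $\omega'=XE\omega$, where $X$ is the positive definite solution of $XE^2X=A^2$. A round toll gives $\omega'=A\omega$. If $XE=A$, the symmetry of $A$ forces $E$ to commute with $X$, and hence with $A$. Every $E$ that does not commute with $A$ therefore selects a map different from that of the round toll.

In the fourth example a passive toll matters. Keep these laws for $\omega,\omega'$, and use them also as the profiles of the first and last tolls. With no other toll, $\omega'=A\omega$. Now insert a middle toll with any fixed $r_2>r$, which is passive at every rank. Let its profile be uniform on a centered rectangle of width $\eta$ and of unit length in a direction $a$ that is not an eigenvector of $A$. Consider any limit point, as $\eta\to0$, of the solutions of Problem \ref{prob:run}. Both of its legs are optimally coupled, by stability of optimal plans. Its middle marginal has a bounded density on the line $\R a$, because $\theta_2$ is fixed. Hence $a\cdot z_3$ is a function of $a\cdot z_1$. This is incompatible with $z_3=Az_1$, so for all small $\eta$ the middle toll changes the selected map.

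In the fifth example the tolls twist the flow. Let $\omega,\omega'$ be uniform on $D$, and let $O$ be any rotation of $e^\perp$. By Ballantine's theorem \cite{ballantine}, every real matrix of positive determinant is a product of five symmetric positive definite matrices, so $O=A_5\cdots A_1$. Take six tolls with $r_i=r$ and profiles uniform on $D,\ A_1D,\ \dots,\ A_5\cdots A_1D=D$. The selected map is $\omega'=O\omega$. The holonomy studied in \cite{ag} thus appears within a single problem of least action.

\section{Concluding Remarks}\label{sec:end}

In dimension one, a toll is described by its location and its flow-rate bound. Under (A1)--(A3), these data also determine the limit of narrow tolls in the plane. In three dimensions they determine the cost and the crossing times, but the pairing of sources with destinations can depend on the shapes of the apertures.

Our argument gives no rate of convergence, as it uses only Lebesgue points of the data. It also relies on two structural assumptions. Flatness and transversality make the projection of an aperture onto its shadow one-to-one. Absolute continuity of $\mu$ and $\nu$ makes the rank a function of position; if $\mu$ gave positive mass to a sphere about $\xi_1$, the first-order problem would couple different ranks. We have not treated curved apertures, singular data, or apertures that close at different rates.

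\begin{thebibliography}{99}

\bibitem{ag} M.~Abdelgalil and T.~T.~Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. arXiv:2408.14707, 2024.

\bibitem{ab} G.~Anzellotti and S.~Baldo. Asymptotic development by $\Gamma$-convergence. \emph{Applied Mathematics and Optimization}, 27:105--123, 1993.

\bibitem{ballantine} C.~S.~Ballantine. Products of positive definite matrices. III. \emph{Journal of Algebra}, 10:174--182, 1968.

\bibitem{soft} R.~Baptista, F.~Hoffmann, M.~V.~H.~Nguyen, and B.~Zhang. Knothe-Rosenblatt maps via soft-constrained optimal transport. arXiv:2511.04579, 2025.

\bibitem{brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44:375--417, 1991.

\bibitem{bce} G.~Buttazzo, G.~Carlier, and K.~Eichinger. Monge-Kantorovich interpolation with constraints and application to a parking problem. \emph{Interfaces and Free Boundaries}, 26:283--320, 2024.

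\bibitem{cgs} G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM Journal on Mathematical Analysis}, 41:2554--2576, 2010.

\bibitem{network} A.~Dong, K.~H.~Johansson, and J.~Karlsson. Temporally flexible transport scheduling on networks with departure-arrival constriction and nodal capacity limits. arXiv:2602.14652, 2026.

\bibitem{source} A.~Dong, A.~Stephanovitch, and T.~T.~Georgiou. Monge-Kantorovich optimal transport through constrictions and flow-rate constraints. arXiv:2212.14509, 2022.

\bibitem{egh} I.~Ekeland, A.~Galichon, and M.~Henry. Comonotonic measures of multivariate risks. \emph{Mathematical Finance}, 22:109--132, 2012.

\bibitem{gk} P.~Gladbach and E.~Kopfer. Limits of density-constrained optimal transport. \emph{Calculus of Variations and Partial Differential Equations}, 61(2), 2022.

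\bibitem{km} J.~Korman and R.~J.~McCann. Optimal transportation with capacity constraints. arXiv:1201.6404, 2012.

\bibitem{toll} A.~Stephanovitch, A.~Dong, and T.~T.~Georgiou. Optimal transport through a toll. arXiv:2208.03587, 2022.

\bibitem{villani} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{visintin} A.~Visintin. Strong convergence results related to strict convexity. \emph{Communications in Partial Differential Equations}, 9:439--466, 1984.

\end{thebibliography}

\end{document}
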